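\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tcolorbox,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vr}{\bm{r}}
\newcommand{\ve}{\bm{e}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\Mact}{\mathsf{M}_{\rm act}}
\DeclareMathOperator{\tr}{tr}

\title{The Cost of Learning to Compare\\ Neural Representations from Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metanetworks can be trained to predict the similarity of two networks' representations from weights alone. We study how many bits such a predictor must have and how many labeled comparisons it needs, in the worst case over reference distributions and model populations. For $d$-bit inputs and fixed error, both costs are at most of order $d$ times the number of probes used by a direct measurement. We show that this is nearly optimal for several standard relations. Our main theorem covers every permutation-invariant measure on normalized representations of width $p$ that scores identical representations $1$, scores uncorrelated ones $0$, and is stable under small contamination of the data. For every $\delta>0$, any fixed error below the trivial value $1/2$ costs at least $dp^{1-\delta}$, once $p$ is large and $d$ exceeds a suitable power of $p$. The exponent is tight for Procrustes similarity. At error below $1/4$, the same result holds for the best accuracy of any readout class, with its VC dimension in place of $p$. The proof constructs codes that store each bit in the collision pattern of a feature map. For $d\ge2p$ and small fixed error, the costs are $\Theta(d\sqrt p)$ for linear CKA and $\widetilde\Theta(dp^2)$ for stitching into a worst-case shallow receiver. Supervision with activation distributions in place of scores reduces the number of comparisons to $O(d)$ for stable measures, readouts and stitching, but not for CKA. The upper bounds are information-theoretic.
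\end{abstract}

\section{Introduction}

Internal representations of trained networks are compared to find corresponding layers and to decide which components can be reused. Common criteria include centered kernel alignment (CKA) \citep{kornblith}, Procrustes similarity \citep{williams}, the accuracy of fitted readouts \citep{alain}, and model stitching \citep{bansal}. Each is measured by running the models on probe inputs from a reference distribution.

Lin, Herbst and Jegelka \citep{lin} proposed to amortize these measurements. Their metanetwork, $\mathsf{PARIS}$, is trained on the scores of a model population and then predicts scores for unseen models from their weights. It never receives the reference inputs, and producing its model population took hundreds of GPU hours. Their guarantees for retrieval and stitching are conditional on accurate predictions, and they assess accuracy on unseen models experimentally. We take up the question that this leaves open:

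\begin{tcolorbox}
\textit{How many trained models does it take to learn a representation relation from weights, and can the learned predictor be smaller than the probe set it replaces?}
\end{tcolorbox}

A short argument shows that every relation that can be measured from $m$ probes can also be learned. For $d$-bit inputs, a predictor of $dm$ bits and $O(dm)$ labeled comparisons suffice, whatever the depth and parameter count of the networks. One would hope to do much better. A predictor is not limited to random probes, and may store any summary of the reference distribution. Moreover, for a measure such as Procrustes similarity, no small set of inputs has much influence on any score, so there is no evident reason to memorize inputs.

We show that this hope fails in the worst case. A distribution on $O(p)$ long inputs can hold almost $dp$ independent bits, each of which decides whether two small ReLU networks have nearly identical or nearly uncorrelated representations. A predictor that beats a constant guess must retain a constant fraction of this information. The number of \emph{labeled comparisons}, however, can fall by a large factor if training keeps the activation distributions from which the scores were computed.

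\textbf{We make four contributions:}
\textit{(i)} we bound predictor size and sample complexity for arbitrary architectures and populations;
\textit{(ii)} for polynomially long inputs, we prove lower bounds that are nearly linear in the width for all calibrated robust similarity measures, and nearly linear in the VC dimension for all readout classes;
\textit{(iii)} for $d\ge 2p$, we determine the cost of linear CKA up to constants and that of worst-case stitching up to a logarithm; and
\textit{(iv)} we characterize learning from activation distributions for every relation, for large $d$ and up to the dependence on the error.
Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
& \multicolumn{2}{c}{Bits, and scored comparisons} & Comparisons & Regime of the\\
Relation & lower & upper & with activations & lower bound\\
\midrule
Any calibrated measure & $dp^{1/4}$ & & & $\eps<\frac12$, $d\ge2p$\\
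Any calibrated robust measure & $dp^{1-\delta}$ & & $O(d)$ & $\eps<\frac12$, $d\ge2p^K$\\
Procrustes similarity & $dp^{1-\delta}$ & $O(dp)$ & $O(d)$ & $\eps<\frac12$, $d\ge2p^K$\\
Readouts of VC dimension $D$ & $dD^{1-\delta}$ & $O(dD)$ & $O(d)$ & $\eps<\frac14$, $d\ge2D^K$\\
Linear CKA & $\Omega(d\sqrt p)$ & $O(d\sqrt p)$ & $\Theta(d\sqrt p)$ & $\eps<\frac18$, $d\ge2p$\\
Stitching, worst shallow receiver & $\Omega(dp^2)$ & $O(dp^2\log p)$ & $O(d)$ & $\eps<\frac14$, $d\ge2p$\\
\bottomrule
\end{tabular}
\caption{Worst-case costs at fixed error $\eps$, for large $p$ or $D$. The constant $\delta>0$ is arbitrary, and $K$ depends on $\delta$, $\eps$ and the measure.}
\label{tab}
\end{table}

\section{Related work}

\noindent\textbf{Learning from network weights.}
Predictors of model properties have been built from weight statistics \citep{unterthiner}, parameter graphs \citep{lim} and learned probes \citep{kahana}. The closest theory concerns expressivity. Dayan et al.\ \citep{dayan} study universality of equivariant weight-space networks. Sarangi et al.\ \citep{sarangi} show that $2W+1$ generic probes identify the function of an analytic network with $W$ parameters, and deduce universality of probing. To our knowledge, there are no earlier lower bounds on the size or sample complexity of a similarity predictor whose reference distribution is hidden.

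\noindent\textbf{Estimating scores and summarizing data.}
Estimation from probes has been analyzed for shape distances \citep{pospisil}, kernel distances \citep{xiong} and spectral moments \citep{kong}. Our probe bounds are standard calculations of this kind. Closest to our lower bounds, Liberty et al.\ \citep{liberty} proved that subsampling is an essentially optimal summary for itemset frequencies, and our CKA construction follows their encoding argument. Frequencies are linear in the distribution, so at fixed average error they cost only $O(d)$ bits. The growth with width studied here comes from nonlinearity. Our learner with activation supervision uses information projections \citep{csiszar} and the entropy argument of multiplicative weights \citep{hardt}. Hellinger moduli are classical in functional estimation \citep{donoho}.

\noindent\textbf{Codes and private information retrieval.}
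We use the retrieval schemes of Chor et al.\ \citep{cgks}, Beimel et al.\ \citep{bim} and Woodruff and Yekhanin \citep{wy}; see also multiplicity codes \citep{ksy}. Masking a label with a retrieval answer comes from conditional disclosure of secrets \citep{lvw}. Bri\"et et al.\ \citep{briet} relate locally decodable codes to failures of uniform convergence. Our main construction also uses the parity gadget of visual cryptography \citep{naor}, entropy flattening \citep{gv} and random binning \citep{sw}. It is a storage counterpart of the near-linear sample lower bounds for support size \citep{rrss,vv}. Those bounds do not apply to a predictor, which can depend on the entire distribution. The new step is to amplify the gap while increasing the width by only a constant factor.

\section{The cost of predicting representation relations}

\noindent\textbf{Notation.} Inputs lie in $\mathcal X=\{0,1\}^d$. A site $u$ of a network computes a representation $\vr_u(x)\in\R^p$. We write $\Sigma_u,\Sigma_v,\Sigma_{uv}$ for covariances and the cross-covariance, $\|\cdot\|_*$ for the nuclear norm, and $\varphi P$ for the law of $\varphi(x)$ when $x\sim P$. The Hellinger distance is given by $H^2(\nu,\nu')=\sum_z(\sqrt{\nu(z)}-\sqrt{\nu'(z)})^2$. It satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. We identify bits with signs when convenient.

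\subsection{Problem formulation}

A \emph{comparison} is a map $\varphi:\mathcal X\to\mathcal Y$ specified by network weights. For similarity, $\varphi=(\vr_u,\vr_v)$. For readouts and stitching, $\varphi=(\vr_u,y)$, where $y(x)$ is a binary task label. A \emph{relation} is a function $s:\mathcal V\to[0,1]$ on a set $\mathcal V$ of finitely supported laws on $\mathcal Y$.

An \emph{instance} consists of a reference distribution $P$ on $\mathcal X$ and a finitely supported population $\mu$ of comparisons, all with $\varphi P\in\mathcal V$. A \emph{predictor} is any real function $g$ of the weights. Its error is
\[
\E_{\varphi\sim\mu}\,|g(\varphi)-s(\varphi P)|.
\]
We consider four costs.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item The \emph{probe complexity} $\sm(\eps)$ is the least number of independent samples from which $s(\nu)$ can be estimated with mean absolute error at most $\eps$, for every $\nu\in\mathcal V$.
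\item The \emph{predictor size} $\sB(\eps)$ is the least $B$ such that some list of $2^B$ predictors contains one of error at most $\eps$ for every instance. Only trained bits are counted. The predictor's architecture and running time are free.
\item The \emph{sample complexity} $\sM(\eps)$ is the least number of independent comparisons from $\mu$, labeled with exact scores, from which a possibly randomized learner attains expected error at most $\eps$ on every instance.
\item The cost $\Mact(\eps)$ is defined in the same way, with each training comparison labeled by the whole law $\varphi P$. The learner sees the activations but not the inputs that produced them. Clearly $\Mact\le\sM$.
\end{itemize}

\begin{proposition}[Measurement implies learnability]
\label{prop:upper}
For every relation, $\sB(\eps)\le d\,\sm(\eps)$ and $\sM(2\eps)\le\lceil2(d\,\sm(\eps)+1)/\eps^2\rceil$.
\end{proposition}

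The learner fits a synthetic probe set to the observed scores (App.~\ref{app:upper}). All lower bounds below hold even when the population $\mu$ is known in advance.

\subsection{Similarity measures and fitted readouts}

For similarity measures we use \emph{normalized} representations: $\mathcal V$ consists of the laws with $\|\vr_u\|,\|\vr_v\|\le1$ and $\tr\Sigma_u,\tr\Sigma_v\ge1/4$. Consider a measure defined at every width $p$.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item It is \emph{calibrated} if it is invariant under permuting the neurons of either site, equals $1$ when $\vr_u=\vr_v$, and equals $0$ when $\Sigma_{uv}=0$.
\item It is \emph{robust} if for every $\gamma>0$ there is $\eta>0$, independent of $p$, such that $\mathrm{TV}(\nu,\nu')\le\eta$ implies $|s(\nu)-s(\nu')|\le\gamma$.
\end{itemize}
Procrustes similarity and linear CKA are
\[
s_{\rm Proc}=\frac{\|\Sigma_{uv}\|_*}{\sqrt{\tr\Sigma_u\,\tr\Sigma_v}},
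\qquad
s_{\rm CKA}=\frac{\|\Sigma_{uv}\|_F^2}{\|\Sigma_u\|_F\|\Sigma_v\|_F}.
\]
Both are calibrated, and the first is robust (App.~\ref{app:upper}). The constant predictor $1/2$ always has error at most $1/2$, so parts (a) and (b) below cover every nontrivial error.

\begin{theorem}[Similarity measures]
\label{thm:main}
Fix $\eps\in(0,1/2)$, $\delta\in(0,1)$ and a calibrated measure.
\begin{enumerate}[(a),itemsep=1pt,topsep=2pt]
\item For all large $p$ and all $d\ge2p$, we have $\sB(\eps),\sM(\eps)\ge dp^{1/4}$.
\item If the measure is robust, there is a constant $K$ such that, for all large $p$ and all $d\ge2p^K$,
\[
\sB(\eps),\ \sM(\eps)\ \ge\ d\,p^{1-\delta}.
\]
\item For Procrustes similarity, $\sB(\eps),\sM(\eps)=O_\eps(dp)$ for all $d$ and $p$. If $\eps$ is small enough in terms of $\delta$, the bound in (b) holds with $K=1$.
\end{enumerate}
The hard populations consist of ReLU networks with three hidden layers of width at most $p$. For Procrustes similarity, (b) and (c) hold even when one site is the same in all comparisons.
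\end{theorem}

Neither hypothesis in (b) can be dropped. CKA is calibrated and costs only $O(d\sqrt p)$. The unnormalized alignment $\|\Sigma_{uv}\|_F^2$ is robust and costs $O(d)$.

For a class $\mathcal H$ of binary classifiers on $\R^p$, the \emph{readout relation} is the best attainable accuracy,
\[
s_{\mathcal H}(\nu)=\sup_{f\in\mathcal H}\ \Pr_{(\vr,y)\sim\nu}\{f(\vr)=y\}.
\]
No normalization is imposed here. Halfspaces give linear probing. Stitching into a frozen receiver $T$ through a linear adapter is the case $\mathcal H=\{T\circ A:A\in\R^{p\times p}\}$.

\begin{theorem}[Fitted readouts]
\label{thm:vc}
Fix $\eps\in(0,1/4)$ and $\delta\in(0,1)$. There are constants $K,D_0$ such that, for every class $\mathcal H$ of finite VC dimension $D\ge D_0$ and all $d\ge2D^K$,
\[
d\,D^{1-\delta}\ \le\ \sB(\eps),\ \sM(\eps)\ \le\ O_\eps(dD).
\]
If $\eps$ is small enough in terms of $\delta$, one can take $K=1$. The hard sites have three hidden ReLU layers of width at most $D$ and share one task label.
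\end{theorem}

For CKA and stitching, direct constructions give sharp exponents already for $d\ge 2p$.

\begin{theorem}[CKA and stitching]
\label{thm:sharp}
Let $p\ge25$ and $d\ge2p$.
\begin{enumerate}[(a),itemsep=1pt,topsep=2pt]
\item For linear CKA and $\eps\in(0,1/8)$, each of $\sB(\eps),\sM(\eps),\Mact(\eps)$ is $\Theta_\eps(d\sqrt p)$.
\item For stitching into any ReLU classifier of constant depth and width $O(p)$, both $\sB(\eps)$ and $\sM(\eps)$ are $O_\eps(dp^2\log p)$. For one such receiver, both are $\Omega_\eps(dp^2)$ for every $\eps\in(0,1/4)$.
\end{enumerate}
The hard sites have one hidden ReLU layer of width $O(p)$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:vc} are proved in App.~\ref{app:main}, and Theorem~\ref{thm:sharp} in App.~\ref{app:sharp}.

\subsection{Encoding bits in collisions}

The near-linear lower bounds come from one combinatorial object. A \emph{code} has a finite set $\Omega$ of seeds, a finite set $\mathcal C$ of cells, and a label $y:\Omega\to\{\pm1\}$. A message $b\in\{0,1\}^N$ assigns a record $E_b(\sigma)\in\{0,1\}^\ell$ to each seed. For each $j\le N$, a decoder $C_j:\Omega\times\{0,1\}^\ell\to\mathcal C$ sends a seed and its record to a cell. The decoders do not depend on $b$. In our application, seeds with their records are reference inputs, decoders are networks, and cells are feature directions.

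Given $b$ and $j$, draw $\sigma$ uniformly and put $C=C_j(\sigma,E_b(\sigma))$. Let $Z$ be the number of seeds in the cell of $\sigma$, and let $A=|\E[y(\sigma)\mid C]|$.

\begin{theorem}[Collision codes]
\label{thm:code}
For $\delta,\eta\in(0,1)$ there is $K$ such that, for all large $D$ and all $d\ge2D^K$, there is a code with
\[
|\Omega|,|\mathcal C|\le D/2,\qquad \ell\le d/2,\qquad N\ge dD^{1-\delta}
\]
and the following properties.
\begin{enumerate}[(a),itemsep=1pt,topsep=2pt]
\item Up to a relabeling of the cells, the law of $(C,y)$ depends only on the bit $b_j$.
\item For each $j$, every vector-valued function of $\sigma$, $C$ and an extra bit $\tau$ is computed from the one-hot seed, the record and $\tau$ by a ReLU network with three hidden layers of width at most $D$.
\item If $b_j=0$, then $\Pr\{Z=1\}\ge1-\eta$. If $b_j=1$, then $\E A\le\E Z^{-1/2}\le\eta$.
\end{enumerate}
The statement holds with $K=1$ if (c) is replaced by the following: each of $\E A$ and $\E Z^{-1/2}$ differs between $b_j=0$ and $b_j=1$ by a positive amount depending only on $\delta$.
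\end{theorem}

The exceptional fraction $\eta$ is essential. If the decoders were exactly injective when $b_j=0$, a birthday test on $O(\sqrt D)$ records would read any given bit, forcing $N=O(d\sqrt D)$. This is the barrier for two-query codes \citep{kt}.

The proof (App.~\ref{app:code}) starts from a retrieval scheme with many servers. This scheme has nearly optimal rate, but a message bit changes its collision pattern only slightly. Repeating it independently $K$ times would amplify the change, at the price of raising the number of cells to the power $K$. We instead arrange the message in a $K$-dimensional array and run one repetition along each axis. The other coordinates shift the evaluation point so that all repetitions use the \emph{same} random direction, while the server identities remain independent. The number of cells then grows by only a constant factor.

\subsection{Supervision with activations}

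A score discards most of the measurement behind it. When the measurement is kept, the cost is governed by the difficulty of testing between just two laws. Define
\[
\Lambda(\eps)=\sup\bigl\{H^{-2}(\nu,\nu'):\ \nu,\nu'\in\mathcal V,\ |s(\nu)-s(\nu')|\ge\eps\bigr\}.
\]

\begin{theorem}[Activation supervision]
\label{thm:act}
For every relation with $0<\Lambda(\eps)<\infty$,
\[
\Mact(2\eps)\le\lceil3d\Lambda(\eps)/\eps\rceil.
\]
If arbitrary maps $\mathcal X\to\mathcal Y$ are allowed as comparisons, then $\Mact(\eps/4)\ge d\Lambda(\eps)/5$ for all $d$ large enough in terms of the relation and $\eps$.
\end{theorem}

The proof is in App.~\ref{app:act}. Since $\mathrm{TV}\le H$, a robust measure has $\Lambda(\eps)$ bounded independently of the width. Every readout relation is $1$-Lipschitz in total variation, so it has $\Lambda(\eps)\le\eps^{-2}$. In both cases $\Mact(\eps)=O_\eps(d)$. In the regimes of Theorems~\ref{thm:main} and~\ref{thm:sharp}, activations therefore save a factor $p^{1-\delta}$ for every calibrated robust measure, and a factor of order $p^2$ for stitching.

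\section{Discussion}

Similarity, readout accuracy and stitching accuracy can be learned from weights at a cost that does not depend on the size of the upstream networks. For CKA, Procrustes similarity and fitted readouts, in the stated regimes, this cost is close to the number of bits in a probe set. A much smaller predictor must rely on special structure in its data or its model population. This conclusion holds for any training procedure, including one that labels all pairs in a population or sees the reference inputs. When trained models are the scarce resource, Theorem~\ref{thm:act} suggests keeping their activations as supervision.

The results have several limits. The hard populations are constructed rather than trained, so they do not conflict with the experiments of \citep{lin}. Our learners are not computationally efficient, and their predictors evaluate the networks on stored or synthetic inputs. The constants in Theorem~\ref{thm:code} are very large. We also do not know whether Theorem~\ref{thm:main}(b) holds at every fixed error when $d$ is comparable to $p$.

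\appendix
\section*{Appendices}

\section{Upper bounds}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\widehat s$ be a $[0,1]$-valued estimator using $m=\sm(\eps)$ samples. Each tuple $(x_1,\dots,x_m)\in\mathcal X^m$ defines a predictor $\varphi\mapsto\widehat s(\varphi(x_1),\dots,\varphi(x_m))$. If the tuple is drawn from $P^m$, the expected error is at most $\eps$. Hence one of these $2^{dm}$ predictors has error at most $\eps$.

Given $M$ labeled comparisons, choose the tuple of least empirical error. Its expected excess error is at most twice the expected largest deviation between empirical and true error. By Hoeffding's maximal inequality, this is at most $2\sqrt{\ln(2^{dm+1})/(2M)}$, which is at most $\eps$ for the stated $M$.
\end{proof}

The upper bounds in Theorems~\ref{thm:main}--\ref{thm:sharp} follow from Proposition~\ref{prop:upper} and the next lemma.

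\begin{lemma}
The probe complexity is $O(p/\eps^2)$ for Procrustes similarity, $O(\sqrt p/\eps^2)$ for linear CKA, and $O(D/\eps^2)$ for readouts of VC dimension $D$. For stitching into a ReLU classifier of constant depth and width $O(p)$, it is $O(p^2\log p/\eps^2)$. Procrustes similarity is robust.
\end{lemma}

\begin{proof}
Both similarities have the form $a/\sqrt{bc}$ with $0\le a\le\sqrt{bc}$. Suppose that $a,b,c$ are estimated with errors at most $\gamma\sqrt{bc},\gamma b,\gamma c$. Then the estimated ratio, clipped to $[0,1]$ and set to $0$ if undefined, has error at most $4\gamma$. Indeed, for $\gamma\le1/2$ the error is at most $2\gamma/(1-\gamma)$, and otherwise the claim is trivial.

From $2m$ samples, form $m$ independent half-differences $(\bm z_u,\bm z_v)$ of paired samples. They have norm at most $1$ and second moments $S_u=\Sigma_u/2$, $S_v=\Sigma_v/2$ and $S_{uv}=\Sigma_{uv}/2$. Both similarities are unchanged when $S$ replaces $\Sigma$.

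\emph{Procrustes.} The empirical moment satisfies $\E\|\widehat S_{uv}-S_{uv}\|_F\le m^{-1/2}$, so its expected nuclear error is at most $\sqrt{p/m}$. The traces of $S_u$ and $S_v$ are at least $1/8$ and are estimated with expected error at most $m^{-1/2}$. This gives the probe bound. A change of $\eta$ in total variation changes each of $\Sigma_u,\Sigma_v,\Sigma_{uv}$ by at most $6\eta$ in nuclear norm, which gives robustness. The same estimates show that $\|\Sigma_{uv}\|_F^2$ is robust and needs $O(\eps^{-2})$ probes.

\emph{CKA.} For two independent half-differences, put $\kappa=\langle\bm z_u,\bm z_u'\rangle\langle\bm z_v,\bm z_v'\rangle$. Then $\E\kappa=\|S_{uv}\|_F^2$. Let $\rho=\|S_u\|_F\|S_v\|_F$, and note that $\rho\ge1/(64p)$. Since $|\kappa|\le1$, Cauchy--Schwarz gives $\E\kappa^2\le\E|\kappa|\le\rho$. The conditional mean $\kappa_1=\bm z_u^\top S_{uv}\bm z_v$ satisfies $|\kappa_1|\le\|S_{uv}\|_F\le\sqrt\rho$ and $\E|\kappa_1|\le\rho$. The average $U$ of $\kappa$ over all pairs of distinct half-differences therefore obeys
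\[
\frac{\operatorname{Var}U}{\rho^2}
\le\frac{4\E\kappa_1^2}{m\rho^2}+\frac{4\E\kappa^2}{m^2\rho^2}
\le\frac{32\sqrt p}{m}+\frac{256p}{m^2}.
\]
Apply this to $(u,v)$, $(u,u)$ and $(v,v)$.

\emph{Readouts.} The expected largest deviation between empirical and true accuracy over a class of VC dimension $D$ is $O(\sqrt{D/m})$ \citep[Sec.~8.3]{vershynin}. ReLU classifiers with $W$ parameters and $L$ layers have VC dimension $O(WL\log W)$ \citep{bartlett}. For stitching, $W=O(p^2)$ and $L=O(1)$.
\end{proof}

\section{Two tools for the lower bounds}

We say that comparisons $\varphi_1,\dots,\varphi_N$ \emph{store $N$ bits with gap $\Delta>0$} if there are distributions $P_b$, for $b\in\{0,1\}^N$, and numbers $a_0,a_1$ with $|a_0-a_1|\ge\Delta$, such that $s(\varphi_jP_b)=a_{b_j}$ for all $j$ and $b$.

\begin{lemma}
\label{lem:store}
In this situation, if $\gamma>0$ and $\eps\le(1/2-\gamma)\Delta$, then $\sB(\eps)\ge2\gamma^2N$ and $\sM(\eps)\ge2\gamma N$. If $\varphi_jP_b$ depends only on $j$ and $b_j$, then also $\Mact(\eps)\ge2\gamma N$.
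\end{lemma}

\begin{proof}
We may take $\Delta=|a_0-a_1|$. Let $\mu$ be uniform on the comparisons, and draw $b$ uniformly. Clip predictions to the interval between $a_0$ and $a_1$, which cannot increase the error. For a fixed predictor, the $N$ errors are independent, lie in $[0,\Delta]$, and have mean $\Delta/2$. By Hoeffding's inequality, their average is at most $\eps$ with probability at most $e^{-2\gamma^2N}$. A list that serves every $b$ thus has at least $e^{2\gamma^2N}$ members.

A sample of $M$ comparisons reveals at most $M$ bits of $b$, and the other bits remain uniform. The expected error is at least $(1-M/N)\Delta/2$, which forces $M\ge2\gamma N$.
\end{proof}

\begin{lemma}
\label{lem:net}
Suppose that the input contains a one-hot seed $\sigma\in\Omega$ and a bit $\tau$. Let each of $c_1,\dots,c_K$ be the inner product over $\F_2$ of $\ell_0$ input bits at fixed positions with a vector determined by $\sigma$. Then every vector-valued function of $(\sigma,\tau,c_1,\dots,c_K)$ is computed by a ReLU network with three hidden layers of width at most $2^{K+1}|\Omega|+K\ell_0+1$.
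\end{lemma}

\begin{proof}
Each coefficient $\alpha(\sigma)\in\{0,1\}$ is a linear function of the one-hot seed. The first layer computes its product with an input bit $x$ as $\mathrm{ReLU}(\alpha(\sigma)+x-1)$. The second computes the parity of each of the $K$ integer sums, using a piecewise linear function with $\ell_0$ pieces. Both layers also copy $\sigma$ and $\tau$. The third has one conjunction unit for each value of $(\sigma,\tau,c_1,\dots,c_K)$. A linear output layer finishes the computation.
\end{proof}

\section{Construction of collision codes}
\label{app:code}

We prove Theorem~\ref{thm:code}. Put $a=\lceil4/\delta\rceil$, $q=2^a$ and $k=q-1$, so that $k$ is odd and at least $3$. Let $G=\F_q^h$ and $n=|G|$, where $h$ will be chosen last.

\subsection{Splitting a bit into shares}

The next lemma is the retrieval scheme of Woodruff and Yekhanin \citep{wy}, with parameters suited to our purpose.

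\begin{lemma}
\label{lem:share}
There is $\ell_0\le a4^h$ with the following property. One can assign a string $J_f(w)\in\F_2^{\ell_0}$ to every $f:G\to\F_2$ and $w\in G$, and a vector $\alpha(\theta,\lambda)\in\F_2^{\ell_0}$ to every $\theta\in G$ and $\lambda\in\F_q^*$, so that
\[
f(t)=\sum_{\lambda\in\F_q^*}\bigl\langle\alpha(\theta,\lambda),J_f(t+\lambda\theta)\bigr\rangle
\qquad\text{for all }f,t,\theta.
\]
\end{lemma}

\begin{proof}
Represent $f$ by a polynomial over $\F_q$ of degree at most $k$ in each variable. Let $J_f(w)$ list the coefficients of the monomials of total degree at most $h$ in $f(w+X)$, written in a basis of $\F_q$ over $\F_2$. There are $\binom{2h}{h}\le4^h$ such coefficients.

The polynomial $F(T)=f(t+T\theta)$ has degree at most $hk<(h+1)k$. Substituting $X=(T-\lambda)\theta$ shows that its residue modulo $(T-\lambda)^{h+1}$ is a linear function of $J_f(t+\lambda\theta)$, with coefficients depending only on $\theta$ and $\lambda$. By the Chinese remainder theorem, these $k$ residues determine $F$ linearly. Thus $f(t)=F(0)$ is a sum of $k$ linear functions, one of each string. Apply an $\F_2$-linear map $\F_q\to\F_2$ that fixes $1$.
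\end{proof}

\subsection{Seeds, records and cells}

Let $K,L\ge1$ be integers, let $\mathcal W=(\F_q^*)^K$, and let $\mathcal E$ be the set of even-weight binary vectors indexed by $\F_q^*$. For each $\lambda$, fix $e^{(\lambda)}\in\mathcal E$ whose coordinate $\lambda$ equals $1$.

\noindent\textbf{Seeds.} A seed is a tuple $\sigma=(w,\omega,\zeta,\beta,\chi)$, where
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item $w\in G$ and $\omega\in\mathcal W$;
\item $\zeta=(\zeta^1,\dots,\zeta^K)\in\mathcal E^K$, with $\zeta^i_{\omega_i}=0$ for each $i$;
\item $\beta:\mathcal W\to[L]$ and $\chi:\mathcal W\to\{\pm1\}$ are arbitrary functions.
\end{itemize}
Its label is $y(\sigma)=\chi(\omega)$.

\noindent\textbf{Records.} We first encode one message block $b:G^K\to\F_2$. For $i\le K$ and $t_{-i}\in G^{K-1}$, let $b[i,t_{-i}]:G\to\F_2$ be the function obtained by fixing all arguments except the $i$th to $t_{-i}$. For every such pair $(i,t_{-i})$, the record of $\sigma$ contains
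\begin{equation}
J_{b[i,t_{-i}]}\Bigl(\omega_i\Bigl(w+\sum_{i'\ne i}\omega_{i'}^{-1}t_{i'}\Bigr)\Bigr).
\label{eq:record}
\end{equation}
A block thus has $n^K$ message bits and takes $\ell_1=Kn^{K-1}\ell_0$ bits in each record.

\noindent\textbf{Decoders.} Fix an index $t\in G^K$. For $\theta\in G$, define vectors $c^1(\theta),\dots,c^K(\theta)$ by
\[
c^i_\lambda(\theta)=\bigl\langle\alpha(\theta,\lambda),J_{b[i,t_{-i}]}(t_i+\lambda\theta)\bigr\rangle,\qquad\lambda\in\F_q^*.
\]
By Lemma~\ref{lem:share}, each of them has parity $b(t)$. The decoder for $t$ sets
\[
\theta=w+\sum_{i=1}^K\omega_i^{-1}t_i.
\]
Since the characteristic is $2$, the evaluation point in~(\ref{eq:record}) equals $t_i+\omega_i\theta$, with the same $\theta$ for every $i$. The decoder can therefore compute the $K$ bits $c^i_{\omega_i}(\theta)$ from the record. It puts $z^i=\zeta^i+c^i_{\omega_i}(\theta)\,e^{(\omega_i)}\in\mathcal E$ and returns the cell
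\[
C=\bigl(\theta,\ z,\ \beta,\ \beta(\omega),\ \chi\bigr).
\]

\subsection{The distribution of a cell}

Put $\xi^i=z^i+c^i(\theta)$. For fixed $\omega$, the map $w\mapsto\theta$ is a bijection. For fixed $(\theta,\omega)$, the map $\zeta^i\mapsto\xi^i$ is a bijection onto the vectors that have parity $b(t)$ and vanish at $\omega_i$. Consequently, $\sigma\mapsto(\theta,\omega,\xi,\beta,\chi)$ is a bijection onto a set that depends only on $b(t)$. The cell is a relabeling of $(\theta,\xi,\beta,\beta(\omega),\chi)$, and the label is $\chi(\omega)$. This proves (a).

The seeds in the cell of $\sigma$ correspond bijectively to the set
\[
I=\bigl\{\omega'\in\mathcal W:\ \xi^i_{\omega'_i}=0\text{ for all }i,\ \ \beta(\omega')=\beta(\omega)\bigr\}.
\]
Thus $Z=|I|$ and $A=Z^{-1}|\sum_{\omega'\in I}\chi(\omega')|$. The signs $\chi(\omega')$ are uniform, independent of one another, and independent of $I$. Hence $\E A\le\E Z^{-1/2}$.

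Let $W_i$ be the number of zeros of $\xi^i$, and let $X=\prod_iW_i$. The pairs $(\omega_i,\xi^i)$ are independent, each uniform on a set of size $k2^{k-2}$. So the $W_i$ are independent, with
\begin{equation}
\Pr\{W_i=m\}=\frac{m\binom km}{k2^{k-2}}\qquad\text{for }1\le m\le k,\quad k-m\equiv b(t)\pmod 2.
\label{eq:W}
\end{equation}
Given $(\omega,\xi)$, the function $\beta$ is uniform, so $Z-1$ has the law $\mathrm{Bin}(X-1,1/L)$.

Write $\E_0$ and $\E_1$ for expectations in the two cases $b(t)=0$ and $b(t)=1$. For any function $F$ with $F(0)=0$, formula~(\ref{eq:W}) gives
\begin{equation}
\E_0\frac{F(W_1)}{W_1}-\E_1\frac{F(W_1)}{W_1}
=\frac1{k2^{k-2}}\sum_{m=0}^k(-1)^{k-m}\binom kmF(m).
\label{eq:diff}
\end{equation}
If $F$ is continuous on $[0,k]$ and smooth on $(0,k)$, the mean value theorem for finite differences shows that the sum equals $F^{(k)}(x)$ for some $x\in(0,k)$. For $F(x)=x\ln x$ and odd $k\ge3$, this derivative is $-(k-2)!/x^{k-1}<0$. Therefore
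\[
\lambda_0:=\E_0\ln W_1\ <\ \lambda_1:=\E_1\ln W_1.
\]

Choose $L=\lceil e^{K(\lambda_0+\lambda_1)/2}\rceil$. By the law of large numbers, as $K\to\infty$ the ratio $X/L$ tends in probability to $0$ when $b(t)=0$ and to $\infty$ when $b(t)=1$. The binomial law gives
\[
\Pr\{Z>1\mid X\}\le\min\{1,X/L\},
\qquad
\E[Z^{-1}\mid X]=\frac{1-(1-1/L)^X}{X/L}\le\min\{1,L/X\}.
\]
By bounded convergence and Jensen's inequality, (c) holds for some $K$ that depends only on $q$ and $\eta$. In particular, $K$ does not depend on $h$.

\noindent\textbf{The variant with $K=1$.} Take $L=1$, so that $Z=W_1$. Applying~(\ref{eq:diff}) to $F(x)=\sqrt x$, whose $k$th derivative never vanishes, shows that $\E_0Z^{-1/2}\ne\E_1Z^{-1/2}$. For $\E A$, let $F(m)$ be the expected absolute value of a sum of $m$ independent signs. Then
\[
F(m)=\frac2\pi\int_0^\infty\frac{1-\cos^m x}{x^2}\,dx,
\]
and the sum in~(\ref{eq:diff}) equals $\frac2\pi\int_0^\infty(1-\cos x)^kx^{-2}dx>0$. Both differences depend only on $k$, and hence only on $\delta$.

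\subsection{Choice of parameters}

With $q,K,L$ fixed, there is a constant $c_0$ such that $2|\Omega|$, $2|\mathcal C|$ and $2^{K+1}|\Omega|+K\ell_0+1$ are all at most $c_0n$. Choose the largest $h$ with $c_0q^h\le D$. Then $n\ge D/(c_0q)$ and $\ell_0\le an^{2/a}\le an^{\delta/2}$. The cell is a function of the seed and $K$ inner products, taken at record positions that depend only on the index $t$. Lemma~\ref{lem:net} thus gives (b).

For large $D$ we have $\ell_1\le D^K\le d/2$. Encode $\lfloor d/(2\ell_1)\rfloor$ separate blocks with the same seed, and concatenate their records. Each decoder reads only its own block. The record length is at most $d/2$, and
\[
N\ge\frac{d}{4\ell_1}\,n^K\ge\frac{d\,n^{1-\delta/2}}{4Ka}\ge dD^{1-\delta}
\]
for large $D$. This proves Theorem~\ref{thm:code}.\qed

\section{Similarity measures and readouts}
\label{app:main}

Given a code, let $P_b$ be the law of the input
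\[
x=\bigl(y(\sigma),\ \tau,\ \text{one-hot }\sigma,\ E_b(\sigma)\bigr),
\]
padded with zeros, where $\sigma$ is uniform and $\tau$ is an independent uniform sign. It fits in $d$ bits because $2+D/2+d/2\le d$. We always apply Theorem~\ref{thm:code} with $\delta/2$ in place of $\delta$, which absorbs the constants of Lemma~\ref{lem:store} for large $D$. For a cell $c\le p/2$, put $\bm\psi_c=(\ve_{2c-1}-\ve_{2c})/\sqrt2$. Negating $\bm\psi_c$ amounts to swapping two neurons.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $D=p$, and let comparison $j$ be
\[
\vr_u=\tau\,\bm\psi_C,\qquad\vr_v=\tau\,y\,\bm\psi_C.
\]
Both representations have unit norm and mean zero, so they are normalized. They are computed by networks of the stated size, by Theorem~\ref{thm:code}(b). By Theorem~\ref{thm:code}(a) and permutation invariance, the score is a number $a_{b_j}$ that depends only on $b_j$.

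Suppose that $b_j=0$. Replace $y$ by a most likely label $y^*(C)$ of its cell. This changes the law by at most $\Pr\{Z>1\}\le\eta$ in total variation. Afterward, $\vr_v$ is a fixed permutation of the neurons of $\vr_u$, so the score is $1$.

Suppose that $b_j=1$. Replace $y$ by an independent uniform sign. This changes the law by at most $\frac12\E A\le\eta$ in total variation. Afterward $\Sigma_{uv}=0$, so the score is $0$.

Both modified laws are normalized. By robustness, we can choose $\eta$, independently of $p$, so that $a_0-a_1\ge1/2+\eps>2\eps$. Lemma~\ref{lem:store} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and of the claim about a fixed site]
The upper bound is in App.~\ref{app:upper}. For the lower bounds, take $\vr_u=\tau\ve_\sigma$, which does not depend on $j$, and $\vr_v=\tau\ve_C$. Both covariances have trace $1$. If cell $c$ contains $Z_c$ seeds, column $c$ of $\Sigma_{uv}$ has $Z_c$ nonzero entries, each equal to $1/|\Omega|$. The columns have disjoint supports, so
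\[
s_{\rm Proc}=\sum_c\frac{\sqrt{Z_c}}{|\Omega|}=\E Z^{-1/2}.
\]
This depends only on $b_j$. The gap is at least $1-2\eta$ for the main code, and is a positive constant depending only on $\delta$ for the code with $K=1$. Apply Lemma~\ref{lem:store}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Without robustness, the representations must be exactly identical or exactly uncorrelated. We use the two-server scheme of \citep{bim}. Choose $h$ with $2^{h+4}\le p<2^{h+5}$, and let $m=\lfloor0.15h\rfloor$. A message block prescribes the values of a multilinear polynomial $f$ on $\F_2^h$, of degree at most $2m+1$, at all points of weight at most $2m+1$. Any values can be prescribed, because the evaluation matrix is triangular with respect to inclusion.

Every monomial of $f(X+X')$ has degree at most $m$ in $X'$ or in $X$. Hence $f(X+X')=F_0(X,X')+F_1(X,X')$, where $F_0$ has degree at most $m$ in $X'$ and $F_1$ has degree at most $m$ in $X$. A seed is a pair $(w,\omega)\in\F_2^h\times\F_2$. Its record lists the coefficients of $F_0(w,\cdot)$ if $\omega=0$, and those of $F_1(\cdot,w)$ if $\omega=1$. This takes $\ell_0=\binom h{\le m}$ bits. Inputs are formed as above, without a label.

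For the index $t$, put $\theta=w+\omega t$ and $c_i(\theta)=F_i(\theta,\theta+t)$ for $i=0,1$. The record determines $c_\omega(\theta)$, the pair $(\theta,\omega)$ is uniform, and $c_0(\theta)+c_1(\theta)=f(t)$. Number the values of $\theta$ as cells, and define
\[
\vr_u=\tau\,\bm\psi_\theta,\qquad\vr_v=\tau\,(-1)^{c_\omega(\theta)}\bm\psi_\theta.
\]
By Lemma~\ref{lem:net}, width $p$ suffices. If $f(t)=0$, the sign $(-1)^{c_\omega(\theta)}$ depends only on $\theta$, and the score is $1$. If $f(t)=1$, it is uniform given $\theta$, and the score is $0$.

Concatenating $\lfloor d/(2\ell_0)\rfloor$ blocks stores, with gap $1$, at least
\[
\frac d4\binom h{\le2m+1}\Big/\binom h{\le m}=d\,2^{(\mathrm h_2(0.3)-\mathrm h_2(0.15)-o(1))h}
\]
bits, where $\mathrm h_2$ is the binary entropy. Since $\mathrm h_2(0.3)-\mathrm h_2(0.15)>0.27$, Lemma~\ref{lem:store} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
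The upper bound is in App.~\ref{app:upper}. Choose distinct points $(\bm w_c)_{c\in\mathcal C}$ that are shattered by $\mathcal H$. Let site $j$ output $\bm w_C$, and let the task label be $y(\sigma)$, the first bit of the input. Every labeling of the cells is realized by a member of $\mathcal H$, so
\[
s_{\mathcal H}=\frac{1+\E A}2.
\]
This depends only on $b_j$. It is at least $1-\eta/2$ when $b_j=0$ and at most $(1+\eta)/2$ when $b_j=1$. Choose $\eta$ with $1/2-\eta>2\eps$ and apply Lemma~\ref{lem:store}. The code with $K=1$ gives a positive gap depending only on $\delta$, which proves the remaining claim.
\end{proof}

\section{CKA and stitching}
\label{app:sharp}

Only the lower bounds of Theorem~\ref{thm:sharp} remain to be proved.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $k=\lfloor\sqrt p\rfloor\ge5$. The message is a binary matrix $b$ with $k$ rows and $\lfloor d/2\rfloor$ columns. Draw $i,l\in[k]$ and a sign $\tau$ uniformly and independently. The input consists of $\tau$, one-hot encodings of $i$ and $l$, and row $i$ of $b$.

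The first site is always $\vr_u=\tau\ve_{(i,l)}$. For the index $(i_0,j)$, the second site outputs $\tau\ve_{(i,1)}$ if $i=i_0$ and bit $j$ of the supplied row is $1$. Otherwise it outputs $\vr_u$. One hidden layer of $4k^2$ conjunction units suffices.

If $b_{i_0j}=0$, the score is $1$. If $b_{i_0j}=1$, then
\[
\|\Sigma_u\|_F^2=\|\Sigma_{uv}\|_F^2=k^{-2},
\qquad
\|\Sigma_v\|_F^2=(k^2-k)k^{-4}+k^{-2},
\]
so the score is $(2-1/k)^{-1/2}<3/4$. We have stored $k\lfloor d/2\rfloor$ bits with gap $1/4$, and each activation law depends only on its own bit. Lemma~\ref{lem:store} bounds all three costs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
We adapt the cubic scheme of \citep{cgks}. Let $k=\lfloor(p-1)/6\rfloor$. A message block is a trilinear form $b$ on $(\F_2^k)^3$, with $k^3$ coefficients. Draw $w=(w_1,w_2,w_3)\in\F_2^{3k}$ and bits $y,\tau$ uniformly and independently. The input consists of $y,\tau,w$ and, for each of $\lfloor d/(6k)\rfloor$ blocks, the $3k$ bits
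\[
b(\ve_i,w_2,w_3),\qquad b(w_1,\ve_i,w_3),\qquad b(w_1,w_2,\ve_i),\qquad i\le k.
\]
This fits in $d$ bits. The task label is $y$.

Fix a block and an index $(i,j,l)$. Put $e=(\ve_i,\ve_j,\ve_l)$, and define the quadratic form
\[
Q(w)=b(\ve_i,w_2,w_3)+b(w_1,\ve_j,w_3)+b(w_1,w_2,\ve_l)
\]
over $\F_2$. In $Q(w+e)-Q(w)$, each linear term occurs twice and the constant $b_{ijl}$ occurs three times. Thus $Q(w+e)=Q(w)+b_{ijl}$. The site outputs the bits
\[
w'=w+\tau e,\qquad c=y+Q(w)=y+Q(w')+\tau b_{ijl},
\]
padded with zeros. Each is a parity of at most four input bits, so one hidden layer of width $O(p)$ suffices.

The receiver takes $(w',z,c)\in\R^{3k}\times\R^{3k}\times\R$ and forms
\[
S=\mathrm{ReLU}(c)+\sum_{m=1}^{3k}\mathrm{ReLU}\bigl(z_m-3k(1-w'_m)\bigr).
\]
It then applies two piecewise linear maps, equal to $\operatorname{dist}(\cdot,4k\mathbb Z)$ on $[0,16k^2]$ and to $\operatorname{dist}(\cdot,2\mathbb Z)$ on $[0,2k]$, and thresholds at $1/2$. It has three hidden layers of width $O(p)$. For an integer $S\in[0,16k^2]$, it returns the parity of $S$.

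Suppose that $b_{ijl}=0$. Choose a $0/1$ matrix $R$ with $Q(w')=w'^\top Rw'\bmod2$, and use the real linear adapter $(w',c)\mapsto(w',Rw',c)$. Then $S=c+w'^\top Rw'\le9k^2+1$ has parity $y$, and the accuracy is $1$.

Suppose that $b_{ijl}=1$. The variables $w',\tau,y$ are independent and uniform, so $y$ is independent of $(w',c)$. Every adapter has accuracy exactly $1/2$.

We have stored $k^3\lfloor d/(6k)\rfloor=\Omega(dp^2)$ bits with gap $1/2$. Apply Lemma~\ref{lem:store}.
\end{proof}

\section{Supervision with activations}
\label{app:act}

We prove Theorem~\ref{thm:act}. Write $\Lambda=\Lambda(\eps)$.

\noindent\textbf{Upper bound.}
For a distribution $Q$ on $\mathcal X$, define a predictor $g_Q$ as follows. Given $\varphi$, it picks some $\widehat\nu\in\mathcal V$ with $H(\widehat\nu,\varphi Q)<1/(2\sqrt\Lambda)$ and returns $s(\widehat\nu)$. If there is none, it returns $0$.

If $H(\varphi P,\varphi Q)<1/(2\sqrt\Lambda)$, then $\widehat\nu$ exists and $H(\widehat\nu,\varphi P)<1/\sqrt\Lambda$, so the error is less than $\eps$. An error of at least $\eps$ therefore implies $\mathrm{KL}(\varphi P\,\|\,\varphi Q)\ge1/(4\Lambda)$.

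Let $Q_0$ be uniform. On receiving $\varphi_i$ and $\nu_i=\varphi_iP$, set
\[
Q_i(x)=Q_{i-1}(x)\,\frac{\nu_i(\varphi_i(x))}{(\varphi_iQ_{i-1})(\varphi_i(x))}
\]
on the support of $Q_{i-1}$, and set $Q_i(x)=0$ elsewhere. By induction, $Q_i$ is a distribution whose support contains that of $P$. Direct substitution gives
\[
\mathrm{KL}(P\,\|\,Q_{i-1})-\mathrm{KL}(P\,\|\,Q_i)=\mathrm{KL}(\nu_i\,\|\,\varphi_iQ_{i-1}).
\]
Since $\mathrm{KL}(P\,\|\,Q_0)\le d\ln2$, there are at most $3d\Lambda$ rounds in which $g_{Q_{i-1}}$ errs by $\eps$ or more on $\varphi_i$. The learner returns $g_{Q_{i-1}}$ for a uniformly random $i\le M$. As $\varphi_i$ is independent of $Q_{i-1}$, the expected error is at most $\eps+3d\Lambda/M$.

\noindent\textbf{Lower bound.}
Choose $\nu_0,\nu_1\in\mathcal V$ whose scores differ by at least $\eps$ and whose squared Hellinger distance $\rho$ satisfies $1/\rho\ge0.9\Lambda$. Let $\bar\nu=(\nu_0+\nu_1)/2$, with finite support $\mathcal Y_0$, and let $N=\lfloor d/(2\rho)\rfloor$. For $i=0,1$,
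\[
\chi^2(\nu_i\,\|\,\bar\nu)=\sum_{z\in\mathcal Y_0}\frac{(\nu_1(z)-\nu_0(z))^2}{2(\nu_0(z)+\nu_1(z))}\le\rho.
\]
Embed $\mathcal Y_0^N$ in $\R^{N|\mathcal Y_0|}$ by one-hot encoding each coordinate. The product law $\Pi_b=\bigotimes_j\nu_{b_j}$ then has mean $\bm m_b=(\nu_{b_1},\dots,\nu_{b_N})$. We show that a single set of at most $2^d$ points contains every $\bm m_b$ in its convex hull.

Let $\alpha$ be the smallest positive atom of $\nu_0$ and $\nu_1$. Under $\Pi_b$, a centered linear functional is a sum $S=\sum_jS_j$ of independent centered variables, each with $\E S_j^4\le(\E S_j^2)^2/\alpha$. Hence $\E S^4\le(3+1/\alpha)(\E S^2)^2$. If $\E S^2>0$, the inequalities of H\"older and Cauchy--Schwarz give
\[
\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\le\E|S|=2\E S_+\le2\sqrt{\E S^2\,\Pr\{S\ge0\}}.
\]
Thus $\Pr\{S\ge0\}\ge\gamma:=1/(12+4/\alpha)$, and this also holds when $S=0$. Every closed halfspace containing $\bm m_b$ therefore has $\Pi_b$-probability at least $\gamma$. By Cauchy--Schwarz, its $\bar\nu^{\otimes N}$-probability is at least $\gamma^2(1+\rho)^{-N}\ge\gamma^2e^{-d/2}$.

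The net theorem of Haussler and Welzl \citep{hw} states that, for a set system of VC dimension $V$ and a probability measure, some $O((V/\pi_0)\log(V/\pi_0))$ points of the support meet every set of measure at least $\pi_0$. Apply it to closed halfspaces, with $V=N|\mathcal Y_0|+1$ and $\pi_0=\gamma^2e^{-d/2}$. It yields $O(d^2e^{d/2})$ points of $\mathcal Y_0^N$, which is at most $2^d$ for large $d$. By the separation theorem, their convex hull contains every $\bm m_b$.

Index these points by inputs $x\in\mathcal X$, with repetitions if needed. Let $\varphi_j(x)$ be coordinate $j$ of point $x$, and let $P_b$ be convex weights that represent $\bm m_b$. Then $\varphi_jP_b=\nu_{b_j}$ exactly. Lemma~\ref{lem:store} gives $\Mact(\eps/4)\ge N/2$, which is at least $d\Lambda/5$ for large $d$.\qed

\end{document}
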